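# Strong Data Processing Inequalities for the Regret of Prediction Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A transition (channel) $T$ replaces each hard label $x$ by a soft label $T_x$. We ask how much this lowers the minimax regret of a prediction game, and answer the question for every transition between finite sets.

- We find the optimal inequality between soft-label and hard-label regret, over all losses, horizons and comparator classes. It is given by the generalized Dobrushin coefficients of $T$.
- In particular, $T$ is $\epsilon$-locally differentially private if and only if, in every game, the soft-label regret is at most $1-e^{-\epsilon}$ times the hard-label regret. An explicit black-box reduction attains this factor.
- For prediction with expert advice, the best factor is the Kullback–Leibler contraction coefficient $\eta(T)$ when the regret is bounded, and $\sqrt{\eta(T)}$ when it grows like $\sqrt{n\ln N}$. Under log loss, the minimax regret against $N$ experts, maximized over the horizon, is exactly $\eta(T)\ln N$.

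## 1 Introduction

In many prediction problems the revealed outcome is a probability distribution, and a prediction is charged its expected loss under that distribution. Label smoothing is a familiar example. Such problems are the *probability games* of Vovk (2001).

Kamalaruban (2018, Section 4.4.2), extending Haussler et al. (1998), showed that the mixability of a proper loss survives the passage to its probability game. This can be read as a weak data processing inequality: softening the labels does not increase the regret. A different chapter of the same thesis studies *strong* data processing inequalities, generalized Dobrushin coefficients and local privacy, all for batch learning. Putting the two chapters together raises a question.

> If the soft labels are the rows of a transition $T$, must the minimax regret contract, and by which coefficient of $T$?

The binary symmetric channel (BSC) with crossover probability $(1-\rho)/2$ shrinks the label set by the factor $\rho$, which is its Dobrushin coefficient. One might expect regret to shrink by $\rho$ too. In general it does not. We prove that the following factors are optimal.

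| Setting | Factor | BSC |
|---|---|---|
| Any comparator class (Corollary 4) | $1-e^{-\epsilon(T)}$ | $2\rho/(1+\rho)$ |
| Experts, mixable loss (Theorem 8) | $\eta(T)$ | $\rho^2$ |
| Experts, regret of order $\sqrt{n\ln N}$ (Theorem 10) | $\sqrt{\eta(T)}$ | $\rho$ |
| Unlimited number of experts (Theorem 11) | $\tau(T)$ | $\rho$ |

Here $\epsilon(T)$ is the local privacy level of $T$, and $\tau(T)$ reduces to Birkhoff's coefficient for binary inputs. The first row is the linear case of our main result, Theorem 3. That theorem gives the whole upper boundary of the joint range of the two regrets, in the spirit of Harremoës and Vajda (2011).

**Related work:** Polyanskiy and Wu (2017) survey strong data processing inequalities for divergences. Asoodeh et al. (2021) characterize local privacy by contraction of the hockey-stick divergence. In learning, such inequalities usually give lower bounds for a learner who sees a *sample* from $T_x$ (Duchi et al., 2013; Kamalaruban, 2018, Chapter 3). Our learner sees $T_x$ itself, and the transition helps her.

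Abernethy et al. (2019) obtain regret bounds from the privacy of the learning algorithm, whereas we place no condition on the algorithm. Rakhlin et al. (2011) bound regret against constrained opponents through sequential complexities. We know of no earlier determination of the factor by which a general transition contracts minimax regret.

Section 2 fixes the setting. Section 3 treats arbitrary comparator classes, and Section 4 treats expert advice. Section 5 concludes, and the appendix proves two auxiliary lemmas.

## 2 Preliminaries and Background

**Notation:** The sets $\mathcal X$ and $\mathcal Z$ are finite, with at least two elements each. We write $\mathcal P(\mathcal Z)$ for the distributions on $\mathcal Z$, $\mathbf 1_B$ for the indicator of $B$, and $\mathbf 1_z$ for the point mass at $z$. Entropy $H$ and mutual information $I$ are in nats. Put $\bar\gamma:=1-\gamma$ and $\operatorname{osc}(a):=\max_z a(z)-\min_z a(z)$. If the entries of $e$ sum to zero, then
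$$|\langle e,a\rangle|\le \tfrac12\|e\|_1\operatorname{osc}(a).\tag{1}$$

**Transitions:** A transition $T:\mathcal X\rightsquigarrow\mathcal Z$ has rows $T_x\in\mathcal P(\mathcal Z)$, and $Tp:=\sum_xp(x)T_x$. We assume that every $z$ has positive probability under some row of $T$. For $\gamma\in[0,1]$ define
$$h_T(\gamma):=\max_{x,x'}\sum_z\big(\gamma T_{x'}(z)-T_x(z)\big)_+=\max_{x,x',\,B\subseteq\mathcal Z}\big\{\gamma T_{x'}(B)-T_x(B)\big\}.$$
For $\gamma=c/\bar c$ with $c\le\frac12$, this equals $\gamma\,\vartheta_c(T)$, where $\vartheta_c$ is the generalized Dobrushin coefficient of Kamalaruban (2018, Section 3.3.1).

The transition is *$(\epsilon,\delta)$-locally private* if $T_{x'}(B)\le e^\epsilon T_x(B)+\delta$ for all $x,x',B$. Equivalently, $h_T(e^{-\epsilon})\le e^{-\epsilon}\delta$. Let $\epsilon(T)\in[0,\infty]$ be the least $\epsilon$ with $h_T(e^{-\epsilon})=0$.

Let $\eta(T)$ be the contraction coefficient of $T$ for the Kullback–Leibler divergence. We use two known descriptions of it (Ahlswede and Gács, 1976; Polyanskiy and Wu, 2017, equations (9), (15) and (17)).

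- **(F1)** It is the least $\eta$ such that $I(U;Z)\le\eta I(U;X)$ for all Markov chains $U\to X\to Z$ whose second step is $T$. Equivalently, it is the least $\eta$ for which $p\mapsto\eta H(p)-H(Tp)$ is concave.
- **(F2)** It is the least $\eta$ such that $\sum_xp(x)\langle T_x,f\rangle^2\le\eta\langle Tp,f^2\rangle$ for all $p$ and $f$ with $\langle Tp,f\rangle=0$.

**Actions:** We identify a prediction with its vector of partial losses, so link functions play no role. An *action set* is a nonempty compact convex set $A\subset\mathbb R^{\mathcal Z}$. A bounded loss gives one by taking the closed convex hull of its loss vectors, which amounts to allowing randomized predictions. The Bayes risk is $L(q):=\min_{a\in A}\langle q,a\rangle$, and a minimizer is a *Bayes action* for $q$. For log loss we use the action sets
$$A_\theta:=\operatorname{co}\{-\ln v: v\in\mathcal P(\mathcal Z),\ \min_z v(z)\ge\theta\},\qquad 0<\theta<1/|\mathcal Z|.$$

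**Games:** A *game* $G$ consists of action sets $A_1,\dots,A_n$, with Bayes risks $L_1,\dots,L_n$, and a nonempty compact comparator class $\mathcal F\subseteq A_1\times\dots\times A_n$. In round $t$:

- the learner chooses $a_t\in A_t$;
- the opponent reveals $x_t\in\mathcal X$;
- the learner loses $\langle T_{x_t},a_t\rangle$.

The *soft-label regret* is
$$R_T(G):=\min_{\text{strategies}}\ \max_{x_1,\dots,x_n}\ \max_{u\in\mathcal F}\ \sum_{t=1}^n\langle T_{x_t},a_t-u_t\rangle .$$
The *hard-label regret* $R(G)$ is the same quantity for the identity transition on $\mathcal Z$. The *radius* of the comparator class is
$$D(G):=\inf_{m_1,\dots,m_n\in\mathbb R^{\mathcal Z}}\ \max_{u\in\mathcal F}\ \sum_{t=1}^n\operatorname{osc}(u_t-m_t).$$

The following dual form is due to Abernethy et al. (2009).

**Lemma 1.** *With the maximum taken over all laws of $(X_1,\dots,X_n)$, and with $q_t:=\mathbb E[T_{X_t}\mid X_{<t}]$,*
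$$R_T(G)=\max\ \mathbb E\,\max_{u\in\mathcal F}\sum_{t=1}^n\big[L_t(q_t)-\langle T_{X_t},u_t\rangle\big].$$

*Proof.* The strategies $(a_t(x_{<t}))$ form a compact convex set, and the regret on each sequence is affine in the strategy. By the minimax theorem the opponent may first announce a law. A best reply plays a Bayes action for $q_t$ in round $t$. ∎

## 3 Contraction of Regret for Arbitrary Comparator Classes

### 3.1 Sharpening a Transition

If a label equals its own conditional mean $q_t$, no comparator beats the Bayes action on it. We therefore try to write each soft label as a mixture of $q_t$ and a sharper label, up to a small error.

Approximate privacy is known to mean closeness to pure privacy in total variation (see Dwork et al., 2010). Here we need the sharper labels also to have *exactly* the same mean, since a bias would accumulate over the rounds.

**Lemma 2.** *Let $\gamma\in[0,1]$, $p\in\mathcal P(\mathcal X)$ and $q=Tp$. There is a transition $W:\mathcal X\rightsquigarrow\mathcal Z$ with $Wp=q$ and*
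$$\|T_x-\gamma q-\bar\gamma W_x\|_1\le 2h_T(\gamma)\qquad\text{for all }x.$$

*Proof.* For $\gamma=1$ take $W=T$, since $\|T_x-q\|_1\le\max_{x'}\|T_x-T_{x'}\|_1\le2h_T(1)$.

Let $\gamma<1$. We construct nonnegative vectors $M_{xx'}$, each of total mass $\bar\gamma$, such that
$$M_{xx'}+M_{x'x}=\bar\gamma(T_x+T_{x'}),\qquad \|M_{xx'}-(T_x-\gamma T_{x'})\|_1\le2h_T(\gamma).\tag{2}$$
Put $M_{xx}:=\bar\gamma T_x$. For each unordered pair $x\ne x'$, fix an order and write $P=T_x$ and $Q=T_{x'}$.

The vector $P-\gamma Q$ has mass $\bar\gamma$. Clip it coordinatewise to the box $[0,\bar\gamma(P+Q)]$. Clipping adds mass $d_1$ and removes mass $d_2$, where
$$d_1=\sum_z(\gamma Q(z)-P(z))_+,\qquad d_2=\sum_z(\gamma P(z)-Q(z))_+ .$$
The corners $0$ and $\bar\gamma(P+Q)$ of the box have masses $0$ and $2\bar\gamma$. Move the clipped vector straight towards the appropriate corner until its mass is again $\bar\gamma$, and call the result $M_{xx'}$. All coordinates move in the same direction, so this step has $\ell_1$ length $|d_1-d_2|$. The total displacement is at most
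$$d_1+d_2+|d_1-d_2|=2\max(d_1,d_2)\le2h_T(\gamma).$$

Set $M_{x'x}:=\bar\gamma(P+Q)-M_{xx'}$. Since $(P-\gamma Q)+(Q-\gamma P)=\bar\gamma(P+Q)$, its distance from $Q-\gamma P$ obeys the same bound. This proves (2).

Now define $W_x:=\bar\gamma^{-1}\sum_{x'}p(x')M_{xx'}$. Averaging the identity in (2) over $p\otimes p$ gives $Wp=q$. Averaging the inequality over $x'\sim p$ gives the required bound. ∎

### 3.2 The Optimal Inequality

**Theorem 3.** *For every transition $T$, game $G$ and $\gamma\in[0,1]$,*
$$R_T(G)\le\bar\gamma\,R(G)+h_T(\gamma)\,D(G).\tag{3}$$
*These inequalities are jointly optimal: for every $r\ge0$,*
$$\sup\{R_T(G):R(G)\le r,\ D(G)\le1\}=\min_{\gamma\in[0,1]}\{\bar\gamma r+h_T(\gamma)\}.\tag{4}$$

*Proof.* **Decomposition of the regret:** Fix a law of $X_1,\dots,X_n$ and vectors $m_1,\dots,m_n$. Let $W^t$ be the transition that Lemma 2 gives for the conditional law of $X_t$ given $X_{<t}$. Put
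$$y_t:=W^t_{X_t},\qquad e_t:=T_{X_t}-\gamma q_t-\bar\gamma y_t .$$
The entries of $e_t$ sum to zero, $\|e_t\|_1\le2h_T(\gamma)$, and $\mathbb E[e_t\mid X_{<t}]=0$. For every $u\in\mathcal F$,
$$\begin{aligned}\sum_t\big[L_t(q_t)-\langle T_{X_t},u_t\rangle\big]={}&\gamma\sum_t\big[L_t(q_t)-\langle q_t,u_t\rangle\big]+\bar\gamma\sum_t\big[L_t(q_t)-\langle y_t,u_t\rangle\big]\\&-\sum_t\langle e_t,u_t-m_t\rangle-\sum_t\langle e_t,m_t\rangle .\end{aligned}$$
On the right, the first term is nonpositive. By (1), the third is at most $h_T(\gamma)\sum_t\operatorname{osc}(u_t-m_t)$. The fourth has mean zero and does not depend on $u$. By Lemma 1, inequality (3) therefore follows from
$$\mathbb E\max_{u\in\mathcal F}\sum_t\big[L_t(q_t)-\langle y_t,u_t\rangle\big]\le R(G).\tag{5}$$

**Reduction to hard labels:** Draw $Z_t\sim y_t$, independently given the whole sequence $X_1,\dots,X_n$. The labels $Z_{<t}$ depend only on $X_{<t}$ and independent randomness. So, given $(X_{<t},Z_{<t})$, the label $Z_t$ has law $q_t$.

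Any hard-label strategy thus has expected loss at least $\mathbb E\sum_tL_t(q_t)$ on $Z_1,\dots,Z_n$. By Jensen's inequality,
$$\mathbb E\min_{u\in\mathcal F}\sum_tu_t(Z_t)\le\mathbb E\min_{u\in\mathcal F}\sum_t\langle y_t,u_t\rangle .$$
The expected regret of the strategy is therefore at least the left side of (5). This proves (3), and hence "$\le$" in (4).

**Construction of an extremal block:** Take a triple $(x,x',B)$ with $\alpha:=T_x(B)\le\beta:=T_{x'}(B)$. Fix $\omega\in(0,1)$ and put $c:=\omega\alpha+\bar\omega\beta$. The block has $n$ rounds, each with action set
$$\{v(\mathbf 1_B-c):v\in[0,1]\}.$$
Up to a term that does not depend on the action, this is cost-sensitive classification of the event $B$ with cost $c$. The comparators play $\mathbf 1_B-c$ in at most one round, and $0$ in all the others.

The radius is at most $1$. Always playing $0$ gives hard-label regret at most $c\le\beta$.

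For soft labels, let the $X_t$ be independent, equal to $x$ with probability $\omega$ and to $x'$ otherwise. Then $q_t(B)=c$, so $L_t(q_t)=0$. The best comparator never has positive loss, and it gains $c-\alpha=\bar\omega(\beta-\alpha)$ if $x$ ever occurs. By Lemma 1,
$$D\le1,\qquad R\le\beta,\qquad R_T\ge(1-\bar\omega^{\,n})\,\bar\omega\,(\beta-\alpha).\tag{6}$$
The last bound tends to $\beta-\alpha$ when $n\to\infty$ and then $\omega\to0$.

**Combining blocks:** Index the finitely many triples by $j$, and take a probability vector $(w_j)$. Play the blocks one after another, scale the losses of block $j$ by $w_j$, and use the product of the comparator classes. The same learner, and independent copies of the opponents above, give
$$D\le1,\qquad R\le\sum_jw_j\beta_j,\qquad R_T\ge(1-\bar\omega^{\,n})\,\bar\omega\sum_jw_j(\beta_j-\alpha_j).$$
So the left side of (4) is at least
$$\max_w\Big\{\sum_jw_j(\beta_j-\alpha_j):\sum_jw_j\beta_j\le r\Big\}=\min_{s\ge0}\Big\{sr+\max_j\big[(1-s)\beta_j-\alpha_j\big]\Big\}.\tag{7}$$
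The equality is linear programming duality; the program is feasible because $B=\emptyset$ is allowed. The inner maximum equals $h_T(1-s)$ for $s\le1$, and $0$ for $s\ge1$. Hence (7) equals the right side of (4). ∎

### 3.3 Local Privacy Interpretation

In (7), $\alpha_j$ and $\beta_j$ are the size and power of a test between two rows of $T$. So the largest soft-label regret in (4) is the largest value of "power minus size" among mixtures of such tests with power at most $r$. This yields a characterization of local privacy.

**Corollary 4.** *A transition $T$ is $(\epsilon,\delta)$-locally private if and only if*
$$R_T(G)\le(1-e^{-\epsilon})R(G)+e^{-\epsilon}\delta\,D(G)\qquad\text{for all games }G.$$
*In particular, the least $k\in[0,1]$ such that $R_T(G)\le kR(G)$ for all games is $1-e^{-\epsilon(T)}$.*

*Proof.* Privacy implies the inequality by (3) with $\gamma=e^{-\epsilon}$. Conversely, the inequality and (6) give $\beta-\alpha\le(1-e^{-\epsilon})\beta+e^{-\epsilon}\delta$, that is, $\beta\le e^\epsilon\alpha+\delta$. Triples with $\alpha>\beta$ satisfy this trivially. ∎

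**Remark 5.** If $T$ has positive entries, Theorem 3 is already sharp for multiples of log loss. In block $j$, let $q:=\omega T_x+\bar\omega T_{x'}$. Replace the action $0$ by the prediction $q$, and the deviating action by the prediction
$$z\mapsto q(z)\big(1-sw_j(\mathbf 1_B(z)-c)\big).$$
For small $s>0$ this is a distribution, because $q(B)=c$. After all losses are divided by $s$, the two log-loss vectors differ by $w_j(\mathbf 1_B-c)+O(s)$, and the first is a Bayes action for $q$. All three estimates for the combined game therefore hold up to $O(s)$.

### 3.4 A Black-Box Reduction

For pure privacy the contraction can be made explicit. Let $T$ be $(\epsilon,0)$-locally private with $\epsilon>0$. Put $\gamma=e^{-\epsilon}$ and $Y:=\operatorname{co}\{T_x:x\in\mathcal X\}$. Take any base algorithm that accepts labels in $\mathcal P(\mathcal Z)$. In round $t$:

1. Receive the action $a_t$ of the base algorithm.
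2. Find a saddle point $(q_t,b_t)$ of $\langle q,b-a_t\rangle$, maximizing over $q\in Y$ and minimizing over $b\in A_t$. Play $b_t$.
3. Observe $x_t$, and pass the label $\tilde y_t:=(T_{x_t}-\gamma q_t)/\bar\gamma$ to the base algorithm.

For a smooth strictly proper loss, step 2 is the usual Bregman projection of the base prediction onto $Y$.

**Proposition 6.** *In every round $\tilde y_t\in\mathcal P(\mathcal Z)$, and for all $u\in A_t$,*
$$\langle T_{x_t},b_t-u\rangle\le(1-e^{-\epsilon})\,\langle\tilde y_t,a_t-u\rangle .$$

*Proof.* Drop the index $t$. Privacy gives $T_x\ge\gamma q$ coordinatewise, so $\tilde y$ is a distribution. The saddle point conditions say that $b$ is a Bayes action for $q$, and that $\langle T_x-q,b-a\rangle\le0$. Hence
$$\bar\gamma\langle\tilde y,b-a\rangle=\langle T_x-q,b-a\rangle+\bar\gamma\langle q,b-a\rangle\le0 .$$
It follows that $\langle T_x,b-u\rangle=\gamma\langle q,b-u\rangle+\bar\gamma\langle\tilde y,b-u\rangle\le\bar\gamma\langle\tilde y,a-u\rangle$. ∎

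The inequality holds round by round, for all comparators at once. So the reduction multiplies every worst-case regret bound of the base algorithm by $1-e^{-\epsilon}$. This includes bounds against adaptive experts, against switching comparators, and on subintervals.

## 4 Prediction with Expert Advice

Now fix one action set $A$. In each round the opponent announces advice $u_t^1,\dots,u_t^N\in A$ before the learner moves. Let $R(A;n,N)$ be the minimax hard-label regret against the best expert over $n$ rounds.

The soft-label game is an ordinary game of this kind, with outcome set $\mathcal X$ and action set
$$A^T:=\{(\langle T_x,a\rangle)_{x\in\mathcal X}:a\in A\}.$$
Its Bayes risk is $p\mapsto L(Tp)$. We compare $A^T$ with $A$ in three regimes.

### 4.1 Mixable Losses

Define $C(A):=\inf\{C\ge0:CH-L\text{ is concave}\}\in[0,\infty]$. This is the reciprocal of the mixability constant.

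**Lemma 7.** *For every $N\ge2$, we have $\sup_nR(A;n,N)=C(A)\ln N$.*

The lemma is known in substance (Vovk, 1998, 1999; van Erven et al., 2012; Mhammedi and Williamson, 2018). The appendix gives a proof that needs neither smoothness nor strict properness.

**Theorem 8.** *If $C(A)<\infty$, then $C(A^T)\le\eta(T)\,C(A)$. No smaller factor works for all $A$. For the unrestricted log loss with soft labels from $T$ and any $N\ge2$, the supremum over horizons of the minimax regret is exactly $\eta(T)\ln N$.*

*Proof.* Write $\eta=\eta(T)$. If $CH-L$ is concave, then by (F1) so is
$$\eta CH(p)-L(Tp)=C\big[\eta H(p)-H(Tp)\big]+(CH-L)(Tp).$$
This proves the inequality.

By Jensen's inequality, each element of $A_\theta$ is coordinatewise at least $-\ln v$ for some distribution $v\ge\theta$. Bayesian mixing of these distributions has regret at most $\ln N$. Thus $C(A_\theta)\le1$ by Lemma 7, and $C(A_\theta^T)\le\eta$.

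Let $0\le C<\eta$. By (F1) and continuity, $CH(p)-H(Tp)$ fails to be concave on some closed segment of strictly positive distributions $p$. For small $\theta$ we have $Tp\ge\theta$ on this segment, so the Bayes risk of $A_\theta^T$ there is $H(Tp)$. Hence $C(A_\theta^T)\ge C$, and the factor $\eta$ is optimal.

On this segment, the opponent in the proof of Lemma 7 works against unrestricted predictions too, because their Bayes risk is also $H(Tp)$. This gives the lower bound $\eta\ln N$.

For the upper bound, mix each expert's prediction with the uniform distribution, giving the latter weight $\theta|\mathcal Z|$. Then play the game $A_\theta^T$. The regret is at most $\eta\ln N-n\ln(1-\theta|\mathcal Z|)$, and $\theta$ may be arbitrarily small. ∎

So every KL contraction coefficient is the exact regret constant of a probability game. This does not conflict with Remark 5. The classes there have many members, but their hard-label regret is far below the logarithm of their size.

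### 4.2 Losses with Square-Root Regret

For a distribution $\pi$ on $A$, put $V(q,\pi):=\sum_zq(z)\operatorname{Var}_{a\sim\pi}a(z)$. Let $\sigma(A)^2$ be the supremum of $V(q,\pi)$ over all $q$ and all finitely supported $\pi$ on the Bayes actions for $q$.

**Lemma 9.** *Let $N\ge2$, and let $\xi_1,\dots,\xi_N$ be independent standard normal variables. Then*
$$\sigma(A)\,\mathbb E\max_k\xi_k\le\liminf_n\frac{R(A;n,N)}{\sqrt n}\le\limsup_n\frac{R(A;n,N)}{\sqrt n}\le\sigma(A)\sqrt{2\ln N}.$$

The proof, in the appendix, adapts the analysis of absolute loss by Cesa-Bianchi et al. (1997). Since $\mathbb E\max_k\xi_k\sim\sqrt{2\ln N}$, the number $\sigma(A)$ is the exact coefficient of $\sqrt{2n\ln N}$ when $n\to\infty$ and then $N\to\infty$.

**Theorem 10.** *We have $\sigma(A^T)\le\sqrt{\eta(T)}\,\sigma(A)$. No smaller factor works for all $A$.*

*Proof.* The Bayes actions of $A^T$ for $p$ are the images of the Bayes actions of $A$ for $q=Tp$. Let $\pi$ be supported on the latter, with mean $a_\pi$. Every $a$ in its support satisfies $\langle q,a-a_\pi\rangle=0$. By (F2),
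$$\sum_xp(x)\langle T_x,a-a_\pi\rangle^2\le\eta(T)\,\langle q,(a-a_\pi)^2\rangle .$$
Averaging over $\pi$ proves the inequality.

For sharpness, let $0\le\eta'<\eta(T)$. By (F2) there are $p$ and $f$ with
$$\langle Tp,f\rangle=0,\qquad\langle Tp,f^2\rangle=1,\qquad\sum_xp(x)\langle T_x,f\rangle^2>\eta'.$$
We build a Bayes risk with a ridge along $\langle y,f\rangle=0$, scaled so that no point of the ridge is much harder than $Tp$. Fix $\zeta>0$ and put
$$L^\pm(y):=\pm\frac{\langle y,f\rangle}{\sqrt{\zeta+\langle y,f^2\rangle}}-M\|y\|_2^2 .$$
For large $M$, both functions are smooth and strictly concave on $\mathcal P(\mathcal Z)$. Let $A$ be the convex hull of their tangent loss vectors
$$a_y^\pm(z):=L^\pm(y)+\langle\nabla L^\pm(y),\mathbf 1_z-y\rangle,\qquad y\in\mathcal P(\mathcal Z).$$

Strict concavity gives $\langle y,a^\pm_{y'}\rangle\ge L^\pm(y)$, with equality only for $y'=y$. So $y$ has a unique Bayes action unless $\langle y,f\rangle=0$. In that case its Bayes actions form the segment between $a_y^+$ and $a_y^-$, and
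$$\tfrac12(a_y^+-a_y^-)=f\big/\sqrt{\zeta+\langle y,f^2\rangle}.$$
Therefore $\sigma(A)^2\le\sup_y\langle y,f^2\rangle/(\zeta+\langle y,f^2\rangle)\le1$. Taking $\pi$ uniform on $\{a^+_{Tp},a^-_{Tp}\}$ gives $\sigma(A^T)^2>\eta'/(1+\zeta)$. Let $\zeta\to0$ and $\eta'\to\eta(T)$. ∎

### 4.3 Unlimited Pools of Experts

By the minimax theorem we may define
$$J(A):=\min_{a\in A}\max_z\big[a(z)-L(\mathbf 1_z)\big]=\max_q\Big[L(q)-\sum_zq(z)L(\mathbf 1_z)\Big].$$
Then $\sup_NR(A;n,N)=nJ(A)$. The learner guarantees this value by repeating a minimizing $a$. The opponent forces it by drawing labels independently from a maximizing $q$, with one perfectly informed expert for each label sequence.

Define
$$\tau(T):=\sup_{p>0}\Big[1-\sum_x\min_z\frac{p(x)T_x(z)}{(Tp)(z)}\Big].$$
The sum is the Doeblin coefficient of the posterior transition from $\mathcal Z$ to $\mathcal X$.

**Theorem 11.** *We have $J(A^T)\le\tau(T)J(A)$. No smaller factor works for all $A$.*

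*Proof.* The function $\tilde L(y):=L(y)-\sum_zy(z)L(\mathbf 1_z)$ is concave, with values in $[0,J(A)]$. Fix $p>0$, and put $q=Tp$ and $\mu_x:=\min_zT_x(z)/q(z)$. The row $T_x$ is a mixture in which $q$ has weight $\mu_x$, so $\tilde L(T_x)\ge\mu_x\tilde L(q)$. Thus
$$L(q)-\sum_xp(x)L(T_x)=\tilde L(q)-\sum_xp(x)\tilde L(T_x)\le\Big(1-\sum_xp(x)\mu_x\Big)J(A).$$
The supremum of the left side over $p>0$ is $J(A^T)$, which proves the inequality.

For $A=\operatorname{co}\{\mathbf 1_z/q(z):z\in\mathcal Z\}$ we have $L(y)=\min_zy(z)/q(z)$ and $J(A)=1$. The display is then an equality at the chosen $p$. ∎

For $\mathcal X=\{1,2\}$, let $C_{ij}:=\max_z\ln(T_i(z)/T_j(z))$. These are the tightest directed privacy costs in the sense of Kamalaruban (2018, Section 3.4.2). The bracket defining $\tau(T)$ is then the range of the posterior probability of input $1$. The posterior log-odds span an interval of length $C_{12}+C_{21}$, which the prior translates freely. Hence
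$$\tau(T)=\tanh\frac{C_{12}+C_{21}}4,$$
the coefficient of Birkhoff (1957). In contrast, the factor in Corollary 4 depends on $\max(C_{12},C_{21})$.

## 5 Conclusion

Minimax regret obeys a strong data processing inequality. Over all games its optimal form is determined by the generalized Dobrushin coefficients, and contraction by a uniform factor below one is equivalent to pure local privacy. In the standard regimes of expert advice, the optimal factors are $\eta(T)$, $\sqrt{\eta(T)}$ and $\tau(T)$.

Two questions are left open:

- When $h_T(\gamma)>0$, our proof of (3) goes through the minimax theorem. Is there an efficient reduction like that of Section 3.4?
- For fixed $n$ and $N$, what is the supremum of $R(A^T;n,N)/R(A;n,N)$ over action sets $A$?

## 6 Appendix: Proofs

Both upper bounds use the Aggregating Algorithm (Vovk, 1998). For $\lambda>0$ and finitely supported $\pi$ on $A$, put
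$$m_\pi(z):=-\frac1\lambda\ln\mathbb E_{a\sim\pi}e^{-\lambda a(z)},\qquad g(\lambda):=\sup_{q,\pi}\big[L(q)-\langle q,m_\pi\rangle\big].$$
By the minimax theorem, for each $\pi$ some $a\in A$ satisfies $a\le m_\pi+g(\lambda)$ coordinatewise. Play such an action, with $\pi$ the exponentially weighted distribution of the current advice. The values $m_\pi(z_t)$ telescope to at most the best expert's loss plus $\lambda^{-1}\ln N$. Therefore
$$R(A;n,N)\le\lambda^{-1}\ln N+n\,g(\lambda).\tag{8}$$

*Proof of Lemma 7.* **Upper bound:** Suppose that $CH-L$ is concave with $C>0$, and let $\lambda=1/C$. Given $q$ and $\pi$, draw $Z\sim q$. Then draw an action $U$ with
$$\mathbb P(U=u\mid Z=z)=\pi(u)\,e^{-\lambda(u(z)-m_\pi(z))}.$$
Let $q_U$ be the law of $Z$ given $U$. Then
$$\langle q,m_\pi\rangle=\mathbb E\,U(Z)+C\,\mathbb E\ln\frac{\mathbb P(U\mid Z)}{\pi(U)}\ge\mathbb E L(q_U)+C\big[H(q)-\mathbb EH(q_U)\big]\ge L(q).$$
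The first inequality holds because the expected logarithm is at least $I(U;Z)$. The second is Jensen's inequality for $CH-L$. So $g(\lambda)\le0$, and (8) gives the bound $C\ln N$.

**Lower bound:** Suppose that $C\ge0$ and that $\Phi:=CH-L$ is not concave on some segment. On a subsegment, $\Phi$ minus its chord attains a negative minimum at an interior point $q$. So there are a direction $d\ne0$, with $q\pm d$ in the segment, and a real $b$ such that
$$\Phi(q+sd)\ge\Phi(q)+bs\qquad\text{for }|s|\le1.\tag{9}$$

Draw a hidden index $K$ uniformly from $\{1,\dots,N\}$. In round $t$, let $k_t\equiv t\pmod N$ and $w_t:=\mathbb P(K=k_t\mid Z_{<t})$. Expert $k$ advises a Bayes action for
$$q_t^k:=q+(\mathbf 1[k=k_t]-w_t)\,d,$$
and $Z_t$ is drawn from $q_t^K$.

Given $Z_{<t}$, the label $Z_t$ has law $q$. So the learner's expected excess loss over expert $K$ in round $t$ is at least
$$L(q)-\mathbb EL(q_t^K)\ge C\big[H(q)-\mathbb EH(q_t^K)\big]=C\,I(K;Z_t\mid Z_{<t}),$$
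where the inequality follows from (9). Summing gives $R(A;n,N)\ge C\,I(K;Z_1,\dots,Z_n)$.

In round $t$, the posterior probability of $k_t$ changes by $w_t(1-w_t)d(Z_t)/q(Z_t)$. The expected absolute change is $\|d\|_1\,\mathbb E[w_t(1-w_t)]$. Each posterior probability is a bounded martingale and converges in $L^1$, so this quantity tends to zero. Every index recurs as $k_t$, so every limiting posterior probability lies in $\{0,1\}$ almost surely. Hence $I(K;Z_1,\dots,Z_n)\to\ln N$.

This covers every $C<C(A)$. If $C(A)=0$, it suffices to note that the regret is nonnegative, since all experts may advise a Bayes action for the label that will occur. ∎

*Proof of Lemma 9.* **Upper bound:** Since $A$ is bounded, uniformly in $q$ and $\pi$,
$$L(q)-\langle q,m_\pi\rangle=\big[L(q)-\langle q,a_\pi\rangle\big]+\tfrac\lambda2V(q,\pi)+O(\lambda^2).$$
Maximize the first two terms on the right over $q$ and all Borel distributions $\pi$ on $A$. This is a continuous function on a weakly compact set, and its maximum is nonnegative.

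The bracket is never positive, so at a maximizer it is $O(\lambda)$. At any limit point of maximizers as $\lambda\to0$, the distribution $\pi$ is therefore carried by the Bayes actions for $q$. Approximating $\pi$ by finitely supported distributions gives $V(q,\pi)\le\sigma(A)^2$. Thus
$$g(\lambda)\le\tfrac\lambda2\sigma(A)^2+o(\lambda).$$
Put $\lambda=s/\sqrt n$ in (8), let $n\to\infty$, and optimize over $s>0$.

**Lower bound:** Let $\pi$ be finitely supported on the Bayes actions for $q$. Draw all labels from $q$ and all advice from $\pi$, independently. The learner's expected loss per round is at least $L(q)=\langle q,a_\pi\rangle$, so
$$R(A;n,N)\ge\mathbb E\max_k\sum_{t=1}^n(a_\pi-u_t^k)(Z_t).$$
Viewed as vectors indexed by $k$, the summands are independent, identically distributed, bounded and centred. Their covariance is $V(q,\pi)$ times the identity matrix. By the central limit theorem and uniform integrability, the right side divided by $\sqrt n$ tends to $\sqrt{V(q,\pi)}\,\mathbb E\max_k\xi_k$. Take the supremum over $q$ and $\pi$. ∎
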